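# Certifying Limit Cycles using Piecewise Constant Norms: a Threshold between Dimensions Three and Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerray and Fribourg certify the stability of a limit cycle by showing that the Euclidean transverse matrix measure has a negative integral over one period, and they suggest extending this test to other norms. We study how far the extension goes when the norm is piecewise constant along the cycle and each change of norm is charged the smallest valid factor. In dimension three, weighted Euclidean norms certify every exponentially stable cycle of an analytic system. For a cubic system with small decay rate $\varepsilon$, the number of pieces required is of order $1/\varepsilon$, even with arbitrary norms. In every dimension $n\ge4$, there are $C^2$-open sets of systems whose cycle is as strongly stable as we wish, yet is certified by no choice of norms. The test also fails for the in-phase cycle of two identical Van der Pol oscillators, for every positive damping parameter, when the coupling is weak enough.

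## I. Introduction

Let $\Gamma$ be a periodic orbit, of period $T$, of the system
$$\dot x=f(x),\qquad x\in\mathbb R^n. \tag{1}$$
A classical way to prove that $\Gamma$ is stable, going back to Borg [2], is to check that the transverse matrix measure $\mu^\perp$ of the Jacobian is negative at every point. Jerray and Fribourg [1] ask only that
$$\int_0^T\mu^\perp(t)\,dt<0 \tag{2}$$
along $\Gamma$. They test a discrete form of (2) along an Euler trajectory of the Van der Pol system. Their norm is Euclidean, and they close by proposing other norms, such as the weighted norms of Maidens and Arcak [5]. In reachability analysis [5], [6], the weight is updated along the trajectory, and the error bound is multiplied by a factor at each update.

We therefore allow a different norm $N_i$ on each of $m$ arcs of $\Gamma$. Condition (2) becomes
$$K:=\sum_{i=1}^m\int_{t_{i-1}}^{t_i}\mu^\perp_{N_i}(t)\,dt+\sum_{i=1}^m c_i<0, \tag{3}$$
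where $e^{c_i}$ is the largest factor by which the $i$-th change of norm multiplies transverse distances. Let $\lambda$ be the logarithm of the largest modulus of a nontrivial Floquet multiplier. Then $K\ge\lambda$, with equality in the plane. The question is how close to $\lambda$ one can bring $K$ when $n\ge3$.

Three earlier results are close to this question.

- Metrics that vary continuously with the state certify every exponentially stable cycle [3], [4]. They let the variation of the metric cancel the Jacobian direction by direction, whereas (3) bounds the two effects separately.
- A stable linear time-varying system can have an unstable eigenvalue at every instant [7]. This defeats ordinary matrix measures in every norm, already in dimension two.
- Inequalities that treat flow and switching separately certify a whole class of switching signals [8], [9]. This idea underlies our Proposition 3.

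To our knowledge, the power of the transverse test (3) has not been determined. Its particular feature is that the part of a norm lying along the flow can be changed at no cost, and this part affects transverse distances as the flow turns.

We prove the following.

- For $n\ge3$ and cycles with nonvanishing curvature, an exact formula gives the infimum of $K$ over weighted norms (Theorem 1).
- For $n=3$, this infimum is $\lambda$ whenever the curvature is nonzero almost everywhere, in particular when $f$ is analytic. The excess $K-\lambda$ can be made $O(1/m)$ if the curvature never vanishes and the transverse monodromy is diagonalizable (Theorem 2).
- On a cubic system, no choice of norms improves the order $1/m$. If changes of norm are charged in the full space, the excess does not even tend to zero (Theorem 3).
- For $n=4$, no choice of norms satisfies (3) on the in-phase cycle of two identical, sufficiently weakly coupled Van der Pol oscillators (Theorem 4).
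- For all $n\ge4$ and $G>0$, there is a $C^2$-open set of systems with $\lambda\le-G$ and $K\ge G$ for every choice of norms (Theorem 5).

### Plan of the paper

Section II defines the test. Section III gives the formula for weighted norms. Section IV treats dimension three, and Section V the higher dimensions. Section VI contains final remarks.

## II. Preliminaries

The field $f$ is of class $C^2$, and $x(t)$ is a nonconstant solution of (1) of period $T$, with orbit $\Gamma$. We write $f_t=f(x(t))$ and $J_t=Df(x(t))$, so that $\dot f_t=J_tf_t$. The Euclidean norm is $|\cdot|$ and the canonical basis is $e_1,\dots,e_n$. A quadratic form $V(\psi)$ and its symmetric bilinear form $V(\psi,\chi)$ are denoted by the same letter. Maxima of ratios are taken over nonzero vectors.

Let
$$H_t=\{\psi:\langle\psi,f_t\rangle=0\},\qquad E_t=\{\psi\in H_t:\langle\psi,J_tf_t\rangle=0\}.$$
The curvature of $\Gamma$ is nonzero at time $t$ exactly when $\dim E_t=n-2$. For $\psi\in H_t$,
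$$J_t^\top\psi\in H_t\iff\psi\in E_t. \tag{4}$$

The product $\langle\psi,f_t\rangle$ is constant along solutions of $\dot\psi=-J_t^\top\psi$. We call such a solution *transverse* if $\psi(t)\in H_t$. The *transverse monodromy* is the map $M:\psi(T)\mapsto\psi(0)$ on $H_0=H_T$. Its eigenvalues are the nontrivial Floquet multipliers, so its spectral radius is $e^\lambda$. The cycle is exponentially stable if and only if $\lambda<0$.

Let $N$ be a norm on $\mathbb R^n$, with dual norm $N^*$. The transverse size of a displacement $v$ at $x(t)$ is
$$N^\perp_t(v)=\min_{\theta\in\mathbb R}N(v+\theta f_t)=\max_{\psi\in H_t}\frac{\langle\psi,v\rangle}{N^*(\psi)}. \tag{5}$$
As in [3], we work with the dual variable $\psi$.

**Definition 1.** The *transverse matrix measure* of $N$, and the *cost* of passing from $N$ to $N'$ at time $t$, are
$$\mu_N^\perp(t)=\sup_{\psi\in H_t}\ \lim_{\theta\downarrow0}\frac{N^*(\psi)-N^*(\psi-\theta J_t^\top\psi)}{\theta N^*(\psi)},\qquad c_t(N,N')=\log\max_{\psi\in H_t}\frac{N^*(\psi)}{N'^*(\psi)}.$$

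By convexity, the limit is a supremum over $\theta>0$. Hence $\mu^\perp_N$ is bounded and lower semicontinuous.

A norm is *weighted* if $N(v)^2=v^\top Pv$ with $P$ positive definite. With $W(\psi)=N^*(\psi)^2=\psi^\top P^{-1}\psi$, we recover the usual expression
$$\mu_N^\perp(t)=\max_{\psi\in H_t}\frac{W(\psi,J_t^\top\psi)}{W(\psi)}=\max_{v^\top Pf_t=0}\frac{v^\top PJ_tv}{v^\top Pv}. \tag{6}$$
The definition in [1] discards the eigenvalue of $(J_t+J_t^\top)/2$ attached to $f_t$. It presupposes that $f_t$ is an eigenvector, and it then agrees with (6) for $P=I$.

*Remark 1.* Both quantities in Definition 1 are the smallest valid ones. By (5), $c_t(N,N')$ is the least $c$ such that $N'^\perp_t\le e^cN_t^\perp$. Suppose also that an integrable function $\alpha$ satisfies
$$N_t^\perp(v(t))\le e^{\int_s^t\alpha}N_s^\perp(v(s))$$
for all $s<t$ and all solutions of $\dot v=J_tv$. By duality, $N^*(\psi(s))\le e^{\int_s^t\alpha}N^*(\psi(t))$ for transverse solutions. Differentiating at Lebesgue points gives $\alpha\ge\mu_N^\perp$ almost everywhere. Our lower bounds therefore also apply to every more conservative version of (3).

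**Definition 2.** A *schedule with $m$ pieces* consists of times $0=t_0<\dots<t_m=T$ and norms $N_1,\dots,N_m$. Its *value* is the number $K$ in (3), with $c_i=c_{t_i}(N_i,N_{i+1})$ and $N_{m+1}=N_1$. It is a *certificate* if $K<0$.

Let $K_m$ be the infimum of the values of schedules with at most $m$ pieces, and let $K_\infty=\inf_mK_m$. We write $K_m^w$ and $K_\infty^w$ when only weighted norms are allowed.

A piece can be split at no cost, so $K_\infty$ and $K^w_\infty$ do not depend on the origin of time.

Given a schedule, put $\mu(t)=\mu^\perp_{N_i}(t)$ and
$$U_t=\exp\Big(\int_0^t\mu+c_1+\dots+c_{i-1}\Big)N_i^*\quad\text{for }t\in[t_{i-1},t_i),\qquad U_T=e^KU_0.$$

**Proposition 1.** *At each switching time, $U_{t_i}\ge U_{t_i^-}$ on $H_{t_i}$. For every transverse solution, $t\mapsto U_t(\psi(t))$ is nondecreasing. Consequently $K\ge\lambda$.*

*Proof.* The first assertion is the definition of $c_i$. Within a piece, for $\psi\ne0$, the function $\log N_i^*(\psi(t))$ is Lipschitz and its right derivative is at least $-\mu(t)$. This gives the second assertion. Comparing times $0$ and $T$, we get $U_0(M\psi)\le e^KU_0(\psi)$ on $H_0$, so $\lambda\le K$. ∎

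If $n=2$, then $H_t$ is a line and all these inequalities are equalities. The choice of norms is thus irrelevant for the planar example of [1].

## III. The best value obtainable with weighted norms

In this section $n\ge3$. A *metric* is a family $V=(V_t)_{t\in[0,T]}$ of positive definite quadratic forms on the spaces $H_t$, such that $V_t(\psi(t))$ is continuous and piecewise $C^2$ for all transverse solutions.

**Definition 3.** Given a metric, define quadratic forms $Z_t$ on $H_t$ and $Y_t$ on $E_t$ by
$$Z_t(\psi(t))=-\tfrac12\tfrac{d}{dt}V_t(\psi(t)),\qquad Y_t(\psi)=V_t(\psi,J_t^\top\psi).$$
The first formula is taken along transverse solutions, with right derivatives at breakpoints. The second makes sense by (4). Let
$$z(t)=\max_{H_t}\frac{Z_t}{V_t},\qquad a(t)=\max_{E_t}\frac{Y_t}{V_t},\qquad b(t)=\max_{E_t}\frac{Z_t-Y_t}{V_t},$$
and
$$I(V)=\int_0^T\max(z,\,a+b)\,dt+\frac12\log\max_{H_0}\frac{V_T}{V_0}. \tag{7}$$

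The next proposition shows that the transverse part of a weighted norm determines the numerator of (6) only on $E_t$.

**Proposition 2.** *Suppose that the curvature is nonzero at time $s$. Let $\tilde Y$ be any quadratic form on $H_s$ that equals $Y_s$ on $E_s$. Then there is a positive definite form $W$ on $\mathbb R^n$ such that*
$$W(\psi)=V_s(\psi),\qquad W(\psi,J_s^\top\psi)=\tilde Y(\psi)\qquad\text{for all }\psi\in H_s.$$
*It can be chosen to depend continuously on $(s,\tilde Y)$.*

*Proof.* Let $e$ be the principal normal of $\Gamma$, so that $H_s=E_s\oplus\mathbb Re$. By (4), $e'=J_s^\top e$ does not belong to $H_s$. Define a linear form $\ell$ on $H_s$ by
$$\ell(e)=\tilde Y(e),\qquad \ell(\psi)=2\tilde Y(e,\psi)-V_s(e,J_s^\top\psi)\quad(\psi\in E_s).$$
Let $\chi\in H_s$ satisfy $V_s(\chi,\cdot)=\ell$, and put
$$W(\psi+\theta e')=V_s(\psi+\theta\chi)+\theta^2\qquad(\psi\in H_s,\ \theta\in\mathbb R).$$
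This form is positive definite, extends $V_s$, and satisfies $W(\cdot,e')=\ell$ on $H_s$. For $\psi\in E_s$,
$$W(\psi+\theta e,\,J_s^\top\psi+\theta e')=Y_s(\psi)+2\theta\tilde Y(e,\psi)+\theta^2\tilde Y(e)=\tilde Y(\psi+\theta e).$$
All these formulas are continuous in the data. ∎

**Theorem 1.** *Let $n\ge3$, and suppose that the curvature of $\Gamma$ never vanishes. Then*
$$K_\infty^w=\inf_VI(V).$$
*Moreover, for each metric $V$ there is a constant $C$ such that $K_m^w\le I(V)+C/m$ for all $m\ge1$.*

*Proof. Upper bound.* Fix $V$ and let $\kappa=\max(z,a+b)$. At a given time $s$, consider the forms
$$S=\kappa V_s-Z_s\ \text{ on }H_s,\qquad R=aV_s-Y_s\ \text{ on }E_s.$$
By Definition 3, $S\ge0$ on $H_s$ and $0\le R\le S$ on $E_s$.

A nonnegative quadratic polynomial attains its minimum, so $S$ has a minimizer on the affine space $e+E_s$. This minimizer is $S$-orthogonal to $E_s$. The projection $\Pi:H_s\to E_s$ along it therefore satisfies $S\circ\Pi\le S$. The form $\tilde Y=aV_s-R\circ\Pi$ equals $Y_s$ on $E_s$, and
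$$\tilde Y\le aV_s,\qquad Z_s-\tilde Y\le(\kappa-a)V_s\qquad\text{on }H_s. \tag{8}$$
These inequalities bound $\tilde Y$ uniformly in $s$. Proposition 2 thus gives forms $W^s$ that lie in a compact set of positive definite forms.

Use the norm whose dual is $\sqrt{W^s}$ on a short interval $[s,s+h]$ with no breakpoint of $V$ in its interior. By (6) and (8), its measure on this interval is at most $a(s)+O(h)$. For a transverse solution with $\psi(s)=\psi$ and $V_s(\psi)=1$,
$$W^s(\psi(s+h))=1-2h\tilde Y(\psi)+O(h^2),$$
$$V_{s+h}(\psi(s+h))=1-2hZ_s(\psi)+O(h^2).$$
By (8), it follows that
$$\frac12\log\max_{H_{s+h}}\frac{W^s}{V_{s+h}}\le h(\kappa(s)-a(s))+O(h^2).$$
The next form $W^{s+h}$ equals $V_{s+h}$ on $H_{s+h}$. So the piece and the switch that ends it contribute at most $h\kappa(s)+O(h^2)$. The final switch adds at most the last term of (7).

Take a partition with mesh $O(1/m)$ that contains the breakpoints of $V$. Since $\kappa$ is piecewise Lipschitz, summing gives $K_m^w\le I(V)+C/m$ for large $m$. Enlarging $C$ covers the other values of $m$.

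*Lower bound.* Take a weighted schedule of value $K$, and let $W_i=(N_i^*)^2$. For small $\delta>0$, we construct a metric.

On $[t_{i-1},t_i-\delta]$, let $V_t$ be the restriction of $W_i$ to $H_t$. Here $Z_t(\psi)=W_i(\psi,J_t^\top\psi)$, so $b=0$ and $a\le z=\mu$. The integrand of (7) is $\mu$.

On $[t_i-\delta,t_i]$, simultaneous diagonalization gives a basis of transverse solutions that is $W_i$-orthonormal at time $t_i-\delta$ and $W_{i+1}$-orthogonal at time $t_i$. Write its lengths for $W_{i+1}$ at time $t_i$ as $e^{-\beta_k}$. Let $V_t$ make this basis orthogonal, with lengths $e^{-\beta_k(t-t_i+\delta)/\delta}$.

Then $z=\max_k\beta_k/\delta$, and $\max_k\beta_k\to c_i$ as $\delta\to0$. The forms $V_t$ stay uniformly equivalent to the Euclidean one. Hence $|Y_t|\le C'V_t$ and $a+b\le z+2C'$, with $C'$ independent of $\delta$. This interval therefore contributes $c_i+o(1)$.

Finally $V_T=V_0$, so $I(V)\to K$ as $\delta\to0$. ∎

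*Remark 2.* The function $z$ is the contraction rate used for state-dependent metrics in [3], [4]. Under the hypotheses of Theorem 1, the whole loss caused by piecewise constant weights is in the term $a+b$. This term involves only the space $E_t$, which is the orthogonal complement of the osculating plane.

## IV. Dimension three

When $n=3$ and the curvature is nonzero, $E_t$ is a line. The maxima defining $a$ and $b$ are then attained at the same vector, and the loss disappears.

**Theorem 2.** *Let $n=3$.*

1. *If the curvature of $\Gamma$ is nonzero for almost every $t$, then $K^w_\infty=K_\infty=\lambda$. In particular, every exponentially stable cycle of an analytic system has a weighted certificate.*
2. *If the curvature never vanishes and $M$ is diagonalizable over $\mathbb C$, then $K_m^w\le\lambda+C/m$ for some $C$ and all $m$.*

*Proof.* For each $\eta>0$, there is a positive definite form $V_0$ on $H_0$ such that
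$$V_0(M\psi)\le e^{2(\lambda+\eta)}V_0(\psi).$$
If $M$ is diagonalizable, we may take $\eta=0$. Define $V_t(\psi(t))=V_0(\psi(0))$ along transverse solutions. Then $Z_t=0$ and $V_T=V_0\circ M$. Wherever the curvature is nonzero, $E_t$ is a line, so $a+b=0=z$.

If the curvature never vanishes, then $I(V)\le\lambda+\eta$. Both assertions follow from Theorem 1 and Proposition 1.

Otherwise, the zeros of the curvature form a compact null set. Cover it by the relative interiors of finitely many disjoint closed subintervals of $[0,T]$, of total length at most $\delta$. On such an interval $[s,s']$, use the form $W$ that equals $V_s$ on $H_s$ and makes $f_s$ a unit vector orthogonal to $H_s$. These forms lie in a compact set independent of $\delta$. Hence the integral of the measure and $\log\max_{H_{s'}}(W/V_{s'})$ are both $O(s'-s)$.

On the remaining closed intervals, use the pieces constructed in Theorem 1. Their total contribution is at most a quantity that tends to zero with the mesh. Thus $K_\infty^w\le\lambda+\eta+O(\delta)$. Let $\delta\to0$, then $\eta\to0$.

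If $f$ is analytic, then $f_t\times J_tf_t$ is analytic in $t$. It is not identically zero, because a periodic orbit cannot lie in a line. So it has finitely many zeros in $[0,T]$. ∎

**Example 1.** For $\varepsilon>0$, consider the cubic system
$$\begin{cases}\dot x_1=-x_2+\frac\varepsilon2x_1(1-x_1^2-x_2^2),\\ \dot x_2=x_1+\frac\varepsilon2x_2(1-x_1^2-x_2^2),\\ \dot x_3=(4x_2-\varepsilon)x_3.\end{cases} \tag{9}$$
It has the cycle $r(t)=(\cos t,\sin t,0)$. The space $H_t$ is spanned by $r(t)$ and $e_3$. A basis of transverse solutions is
$$\psi_1(t)=e^{\varepsilon t}r(t),\qquad \psi_2(t)=e^{\varepsilon t+4\cos t}e_3.$$
Hence $M=e^{-2\pi\varepsilon}I$ and $\lambda=-2\pi\varepsilon$. The Euclidean measure is $\max(4\sin t,0)-\varepsilon$, whose integral is $8-2\pi\varepsilon$. So (2) holds only for $\varepsilon>4/\pi$, while Theorem 2 gives a certificate for every $\varepsilon>0$.

We now show that the rate in Theorem 2 is optimal on this example. We also consider the *full-space cost*
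$$\bar c(N,N')=\log\max_{\mathbb R^n}\frac{N^*}{N'^*}\ \ge\ c_t(N,N'),$$
which is paid when a whole ball of the old norm is enclosed in a ball of the new one.

**Theorem 3.** *There is an absolute constant $C$ such that, for system (9), all $\varepsilon>0$ and all $m\ge1$,*
$$\lambda+\frac1{288\,m}\le K_m\le K_m^w\le\lambda+\frac Cm.$$
*The least number of pieces in a certificate is thus of order $1/\varepsilon$ as $\varepsilon\to0$, both for weighted norms and for arbitrary norms.*

*If full-space costs are used, every schedule has value at least $\lambda+1/576$.*

*Proof.* On $H_t$, the terms of $J_t^\top$ containing $\varepsilon$ act as $-\varepsilon I$. So $K-\lambda$ is independent of $\varepsilon$ for a given schedule, and the upper bound follows from Theorem 2.

For a norm $N$, put
$$\phi_N(t)=\log\frac{N^*(r(t))}{N^*(e_3)}-4\cos t.$$
We claim that its oscillation on every interval $\mathcal I\subset[0,1/3]$ satisfies
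$$\operatorname{osc}_{\mathcal I}\phi_N\ge|\mathcal I|^2/16. \tag{10}$$
By continuity, we may take $\mathcal I=[t-\delta,t+\delta]$. Denote the oscillation by $\sigma$. The triangle inequality applied to $2\cos\delta\,r(t)=r(t-\delta)+r(t+\delta)$ gives
$$\cos\delta\le e^{\sigma-4(1-\cos\delta)\cos t}\cosh(4\sin t\sin\delta).$$
Let $\beta=1-\cos\delta\le1/72$. We have $\log\cosh y\le y^2/2$ and $\sin^2\delta\le2\beta$. Also $4\cos t-16\sin^2t\ge2$ on $[0,1/3]$. Therefore
$$\sigma\ge\log(1-\beta)+2\beta\ge\delta^2/4,$$
which proves (10).

Take a schedule with at most $m$ pieces, and let $d=K-\lambda$. By Proposition 1, each function $\log U_t(\psi_j(t))$ is nondecreasing, with total increase $d$. Their difference has total variation at most $2d$, and it equals $\phi_{N_i}$ on the $i$-th piece. Let $h_i$ be the length of the intersection of this piece with $[0,1/3]$. By (10),
$$2d\ge\sum_i\frac{h_i^2}{16}\ge\frac1{144\,m}.$$
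This is the lower bound.

Now let $\bar d\ge d$ be the excess of the same schedule under full-space costs $\bar c_i$. Testing Definition 1 on $e_3$ gives $\mu(t)\ge4\sin t-\varepsilon$. Hence $\sum_i\bar c_i\le\bar d$.

The norms $e^{\bar c_1+\dots+\bar c_{i-1}}N_i^*$, for $i=1,\dots,m+1$, form a nondecreasing sequence. So they all lie between $N_1^*$ and $e^{\bar d}N_1^*$, and $|\phi_{N_i}-\phi_{N_1}|\le\bar d$. The oscillation of $\phi_{N_1}$ on $[0,1/3]$ is therefore at most $2d+2\bar d\le4\bar d$. By (10), it is at least $1/144$. ∎

## V. Dimension four and higher

We first show that a schedule also controls certain linear systems run with a different clock.

Let $B$ be a continuous $T$-periodic matrix function, and let $\omega$ be a bounded measurable $T$-periodic function. We denote by $\rho_B(\omega)$ the spectral radius of the monodromy matrix of
$$\dot\xi=(1+\omega(t))B(t)\xi.$$

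**Proposition 3.** *Let $L\ne\{0\}$ be a fixed subspace with $L\subset H_t$ and $J_t^\top L\subset L$ for all $t$. Let $B(t)^\top$ be the matrix of $J_t^\top|_L$ in a fixed basis. If $|\omega|\le1$, then*
$$K_\infty\ge\tfrac12\log\rho_B(\omega)+\tfrac12\log\rho_B(-\omega). \tag{11}$$

*Proof.* Fix a schedule and a sign. A nonzero solution of $\dot\psi=-(1\pm\omega)J_t^\top\psi$ that starts in $L$ stays in $L\subset H_t$. Since $1\pm\omega\ge0$, Definition 1 gives
$$\tfrac d{dt}\log N_i^*(\psi(t))\ge-(1\pm\omega)\mu$$
almost everywhere on the $i$-th piece. The $i$-th switch lowers this logarithm by at most $c_i$. As in Proposition 1, we obtain
$$\log\rho_B(\pm\omega)\le K\pm\int_0^T\omega\mu.$$
Adding the two inequalities proves (11). ∎

**Example 2.** Add the uncoupled equation $\dot x_4=-\varepsilon x_4$ to system (9). We still have $\lambda=-2\pi\varepsilon$. Take
$$L=\operatorname{span}(e_3,e_4),\qquad B=\operatorname{diag}(4\sin t-\varepsilon,\,-\varepsilon),\qquad \omega=\operatorname{sign}(\sin t).$$
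Then $\log\rho_B(\omega)=16-2\pi\varepsilon$ and $\log\rho_B(-\omega)=-2\pi\varepsilon$. Hence $K_\infty\ge8-2\pi\varepsilon$, which is the value of the Euclidean norm. One extra stable coordinate has removed the entire benefit of changing norms.

We turn to the Van der Pol field used in [1],
$$F(u_1,u_2)=\big(u_2,\ p(1-u_1^2)u_2-u_1\big),\qquad p>0.$$
It has a unique periodic orbit $(u(t),\dot u(t))$, which surrounds the origin [11, Section 3.8]. Let $T$ be its period and $A(t)$ the Jacobian along it. Put $g=p(u^2-1)$, so that $\ddot u+g\dot u+u=0$.

The nontrivial multiplier $\nu=\exp(-\int_0^Tg)$ lies in $(0,1)$. To check this known fact, use Cherkas's function $\Theta=u^2+\dot u^2-1$ [12]. It satisfies $\dot\Theta+2g\Theta=2p(u^2-1)^2$, so $\Theta e^{2\int g}$ is strictly increasing. Since $\int_0^Tg\dot u^2=0$, there is a time at which $u^2>1$, and hence $\Theta>0$. Comparing with one period later gives $\int_0^Tg>0$.

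The solutions of $\dot\xi=A\xi$ are the pairs $\xi=(y,\dot y)$ with
$$\ddot y+g\dot y+(1+\dot g)y=0. \tag{12}$$
For such a solution, let
$$Q_\xi=\det(A\xi,\xi)=\dot y^2-y\ddot y,\qquad R_\xi=y\,\tfrac d{dt}(\dot gy).$$
Differentiating and using (12) gives $\dot Q_\xi=-gQ_\xi+R_\xi$.

Let $v=(\dot u,\ddot u)$, and let $w$ be a nonzero solution with $w(t+T)=\nu w(t)$. The function $Q_v$ is analytic and is positive where $\dot u=0$, so its zeros are isolated. Away from them, define $q=Q_w/Q_v$. Then
$$q(t+T)=\nu^2q(t),\qquad \dot q=\frac{R_w-qR_v}{Q_v}. \tag{13}$$

**Proposition 4.** *For every $p>0$, there are times $s_1<s_2<s_1+T$ in the domain of $q$ such that $q(s_1)<q(s_2)$.*

*Proof.* Suppose not. Then $q$ is nonincreasing on its whole domain, and (13) gives $q\ge0$. Write $w=(y,\dot y)$. By Sturm's separation theorem, $y$ has arbitrarily large zeros, and $Q_w=\dot y^2>0$ at each of them. If $q$ vanished once, then $Q_w$ would vanish at all later times. Hence $q>0$ on its domain.

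Choose $t_a$ with $u(t_a)=0$ and $\dot u(t_a)>0$, and let $t_b$ be the next zero of $\dot u$. On $(t_a,t_b)$, the functions $u$, $\dot u$ and $\dot g=2pu\dot u$ are positive.

We first check that $Q_v>0$ on this interval. The function $X=\dot u^2-u\ddot u$ satisfies
$$\dot X=-gX+2p(u\dot u)^2,\qquad X(t_a)>0.$$
So $X>0$ on the interval, and $Q_v=X+\dot g\dot u^2>0$.

Since $v$ and $w$ are independent, $y(t_b)\ne0$. We may assume $y(t_b)>0$. The function $\dot gy$ vanishes at $t_a$ and $t_b$, and is positive just before $t_b$. Let $t_c\in[t_a,t_b)$ be its last zero before $t_b$. By Rolle's theorem, its derivative vanishes at some $\tau\in(t_c,t_b)$. Thus $R_w(\tau)=0$.

On $(t_c,t_b]$ we have $y>0$. The ratio $\zeta=\dot u/y$ has derivative $-\det(v,w)/y^2$, which never vanishes. The ratio is positive before $t_b$ and zero at $t_b$, so $\dot\zeta<0$. At time $\tau$, therefore,
$$R_v=\dot u\,\tfrac d{dt}(\dot gy\,\zeta)=\dot u\,\dot g\,y\,\dot\zeta<0.$$
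By (13), $\dot q(\tau)=-qR_v/Q_v>0$, a contradiction. ∎

Now couple two copies of the oscillator through a constant $2\times2$ matrix $D$:
$$\dot x'=F(x')+D(x''-x'),\qquad \dot x''=F(x'')+D(x'-x''). \tag{14}$$
The *in-phase cycle* is $x'=x''=(u,\dot u)$. As usual [10], its variational equation splits into a symmetric part with matrix $A$ and an antisymmetric part with matrix $A-2D$. For $D=kI$, the nontrivial multipliers are $\nu$, $e^{-2kT}$ and $\nu e^{-2kT}$. So the cycle is exponentially stable for every $k>0$.

**Theorem 4.** *For every $p>0$, there are $k_0,c_0>0$ such that the in-phase cycle of (14) has $K_\infty\ge c_0$ whenever $\|D\|\le k_0$. In particular, for $D=kI$ with $0<k\le k_0$, this cycle is exponentially stable and has no certificate.*

*Proof.* Proposition 3 applies with $L=\{(\eta,-\eta):\eta\in\mathbb R^2\}$ and $B=A-2D$. For fixed $\omega$, the right side of (11) is continuous in $D$. It is therefore enough to make it positive for $B=A$.

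Let $\hat A(t)$ be the matrix of $A(t)$ in the basis $(v(t),w(t))$. Then
$$Q_v=-\hat A_{21}\det(v,w),\qquad Q_w=\hat A_{12}\det(v,w).$$
On the domain of $q$, we thus have $\hat A_{21}\ne0$ and $\hat A_{12}=-q\hat A_{21}$.

Take $s_1,s_2$ from Proposition 4, and an interval $[t_*,t_*+T]$ containing both in its interior. All integrals without limits below are over this interval. Let $\chi$ be a smooth function that rises from $0$ to $1$ on a short interval around $s_1$, falls back to $0$ on a short interval around $s_2$, and is locally constant elsewhere. Put $\omega=\dot\chi/\hat A_{21}$ on the two short intervals and $\omega=0$ elsewhere, and extend $\omega$ periodically. Then $\int\omega\hat A_{21}=0$. Define
$$I_1=\int\omega\hat A_{11},\qquad I_2=\int\omega(t)\hat A_{12}(t)\Big(\int_{t_*}^t\omega\hat A_{21}\Big)dt=-\int q\chi\dot\chi.$$
As the short intervals shrink, $I_2$ tends to $(q(s_2)-q(s_1))/2>0$. Fix them so that $I_2>0$.

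Write a solution of $\dot\xi=(1+\theta\omega)A\xi$ as $\alpha_1v+\alpha_2w$. Its coefficients satisfy $\dot\alpha=\theta\omega\hat A\alpha$. Let $\Phi$ be the transition matrix of this last equation over $[t_*,t_*+T]$. Picard iteration gives
$$\Phi_{11}=1+\theta I_1+\theta^2\big(\tfrac12I_1^2+I_2\big)+O(\theta^3),$$
$$\Phi_{12}=O(\theta),\qquad\Phi_{21}=O(\theta^2),\qquad\Phi_{22}=1+O(\theta).$$
The monodromy matrix for $\xi$ is conjugate to $\operatorname{diag}(1,\nu)\Phi$. Its eigenvalues $\Lambda$ solve
$$(\Lambda-\Phi_{11})(\Lambda-\nu\Phi_{22})=\nu\Phi_{12}\Phi_{21}=O(\theta^3).$$
Since $\nu<1$, the dominant eigenvalue is $\Phi_{11}+O(\theta^3)$. Hence
$$\log\rho_A(\theta\omega)=\theta I_1+\theta^2I_2+O(\theta^3).$$
For small $\theta>0$ we have $|\theta\omega|\le1$. The right side of (11) for the clock $\theta\omega$ is then $\theta^2I_2+O(\theta^3)>0$. ∎

Example 2 and Theorem 4 rely on a fixed invariant subspace, which a perturbation can destroy. They do not extend to nearby systems by mere continuity, since the norms may become arbitrarily ill-conditioned as the perturbation shrinks. The next construction controls this degeneration.

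**Theorem 5.** *Let $n\ge4$ and $G>0$. There is a smooth field $f$ with a limit cycle $\Gamma$ and a compact neighborhood $\Omega$ of $\Gamma$ with the following property. Every $C^2$ field sufficiently close to $f$ in $C^2(\Omega)$ has a limit cycle near $\Gamma$ satisfying*
$$\lambda\le-G\qquad\text{and}\qquad K_\infty\ge G.$$
*In particular, there are polynomial fields with such a cycle.*

*Proof. Step 1: the field.* Near the unit circle of the $(x_1,x_2)$-plane, use the coordinates
$$x=\big((1+y_1)\cos\varphi,\ (1+y_1)\sin\varphi,\ y_2,\dots,y_{n-1}\big).$$
Define $f$ there by $\dot\varphi=1$, $\dot y=B(\varphi)y$, and extend it smoothly to $\mathbb R^n$. Along the circle, $E_t=\operatorname{span}(e_3,\dots,e_n)$. Identify $H_t$ with $\mathbb R^{n-1}$ through the basis
$$\cos t\,e_1+\sin t\,e_2,\quad e_3,\ \dots,\ e_n.$$
The transverse solutions are then $\Psi(t)\eta$, where $\dot\Psi=-B^\top\Psi$ and $\Psi(0)=I$. We prescribe $\Psi$, which determines $B$.

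Choose $\eta_1,\dots,\eta_n\in\mathbb R^{n-1}$ such that any $n-1$ of them form a basis. To the pairs $j<k$, assign disjoint closed intervals $\mathcal I_{jk}\subset(0,2\pi)$. On each, let $h$ be the affine function that increases from $0$ to $4G$. Choose a smooth path $\Psi$ of matrices with positive determinant such that:

- $\Psi=I$ near $0$, and $\Psi=e^{2G}I$ near $2\pi$;
- on $\mathcal I_{jk}$, we have $\Psi(t)\eta_j=e_3$ and $\Psi(t)\eta_k=e^{-h(t)}e_4$.

Such a path exists. On each $\mathcal I_{jk}$, the image of a third basis vector is free and can be used to make the determinant positive. Between the intervals, we use the connectedness of the group of matrices with positive determinant.

The resulting $B$ vanishes near $0$ and $2\pi$, so it extends periodically. The circle has $M=e^{-2G}I$. On every $\mathcal I_{jk}$, the adjoint equation gives $J_t^\top e_4=\dot h\,e_4$.

*Step 2: bounds on the norms.* The cycle is hyperbolic, so it persists under perturbation, with $\lambda$ near $-2G$. Suppose the conclusion fails. Then there is a sequence of fields converging to $f$ in $C^2(\Omega)$ whose cycles have schedules of value $K<G$.

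From now on, $T,f_t,J_t,H_t,E_t,U_t$ refer to a member of this sequence, and $o(1)$ is uniform in $t$ along the sequence. With the time origin at $\varphi=0$, the periods converge to $2\pi$, and the functions $f_t$ and $J_t$ converge in $C^1$. Choose transverse solutions $\psi_j(t)$ converging to $\Psi(t)\eta_j$.

Rescale the norms so that the maximum of $U_0$ on the Euclidean unit sphere of $H_0$ is $1$. Proposition 1 gives $U_t(\psi(t))\le e^GU_0(\psi(T))$ for every transverse solution. Hence
$$U_t(\psi)\le C|\psi|\qquad(\psi\in H_t,\ 0\le t\le T), \tag{15}$$
with $C$ independent of the member of the sequence.

Any $n-1$ of the vectors $\psi_j(0)$ form a basis of $H_0$ in which unit vectors have uniformly bounded coordinates. So there is a uniform $c>0$ such that each of these bases contains a vector with $U_0\ge c$. Thus at least two indices $j<k$ have this property. Passing to a subsequence, we fix them. By Proposition 1,
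$$U_t(\psi_j(t))\ge c,\qquad U_t(\psi_k(t))\ge c\qquad(0\le t\le T). \tag{16}$$

*Step 3: the loss on $\mathcal I_{jk}$.* On this interval, let $\hat e_3(t)$ and $\hat e_4(t)$ be the orthogonal projections of $e_3$ and $e_4$ onto $E_t$. They converge in $C^1$ to the constants $e_3$ and $e_4$. The differences $\hat e_3-\psi_j$ and $\hat e_4-e^h\psi_k$ belong to $H_t$ and tend to zero. By (15) and (16), $U_t(\hat e_3)$ and $U_t(\hat e_4)$ are eventually at least $c/2$.

By (4), the vector $\chi=J_t^\top\hat e_4-\dot h\,\hat e_4$ belongs to $H_t$, and it tends to zero. Test Definition 1 on $\hat e_4$. The triangle inequality and (15) give
$$\mu(t)\ge\dot h-\frac{U_t(\chi)}{U_t(\hat e_4)}=\dot h-o(1).$$
Differentiating $\langle\hat e_3,f_t\rangle=0$ and using $\hat e_3\in E_t$ shows that $\frac d{dt}\hat e_3\in H_t$. So (15) applies to this derivative too. Almost everywhere within the pieces,
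$$\frac d{dt}\log U_t(\hat e_3(t))\ge\mu(t)-\frac{U_t(\frac d{dt}\hat e_3)}{U_t(\hat e_3)}\ge\dot h-o(1).$$
The jumps at switching times are nonnegative by Proposition 1. Therefore $\log U_t(\hat e_3(t))$ increases by at least $4G-o(1)$ across $\mathcal I_{jk}$.

By (15) and (16), the same holds for $\log U_t(\psi_j(t))$. This function is nondecreasing on $[0,T]$, so its total increase is at least $4G-o(1)$. On the other hand, $U_T=e^KU_0$ and $\psi_j(T)=e^{2G}\psi_j(0)+o(1)$. By (15) and (16) again, the total increase equals $K+2G+o(1)$. Hence $K\ge2G-o(1)$, which contradicts $K<G$.

The last assertion follows because $f$ can be approximated in $C^2(\Omega)$ by polynomial fields. ∎

## VI. Final Remarks

For analytic systems, the averaged test with piecewise constant norms certifies all exponentially stable cycles exactly when $n\le3$. One norm is enough in the plane. In dimension three, weighted norms are enough provided that changes of norm are charged transversally, but the number of pieces is unbounded even for cubic systems. From dimension four on, a complete test cannot charge separately for the Jacobian and for the change of norm. The state-dependent metrics of [3], [4] avoid this separation.

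Our results concern condition (3) on the exact cycle. We have not estimated the Euler step needed to verify a certificate by the procedure of [1], or computed the threshold $k_0$ of Theorem 4. It also remains to find an analogue of Theorem 1 for arbitrary norms.
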